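# The sharp line search tolerance for the DFP algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pu and Tian studied the DFP update under a modified Wolfe condition $|g_{k+1}^Ts_k|\le\theta(\alpha_k)|g_k^Ts_k|$, where $\alpha_k$ is the step factor, $\theta(\alpha)=\theta_0\min\{1,1/\alpha\}$ and $\theta_0<1/2$. We ask which continuous tolerances $\theta$, together with their sufficient decrease condition, make the classical DFP algorithm converge on all uniformly convex $C^2$ functions. The dividing curve is $1/(1+\alpha)$.

If $\sup(1+\alpha)\theta(\alpha)<1$, the algorithm converges R-linearly, and R-superlinearly when the unit step is tried first. If the supremum exceeds 1, the algorithm can fail in every dimension $n\ge2$, with a Hölder continuous Hessian of any exponent below 1. When $\theta(1)>1/2$, it can fail with the unit step accepted at every iteration. The case where the supremum equals 1 is left open.

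*MSC:* 90C30; 90C53

*Keywords:* DFP algorithm; Modified Wolfe condition; Convergence rate; Counterexample

## 1. Introduction

The DFP algorithm of Davidon [3] and Fletcher and Powell [5] is the oldest variable metric algorithm, and it is known to be sensitive to the accuracy of the line search. With exact line search it converges for uniformly convex functions, as Powell [9] proved. Under the Wolfe conditions, convergence for convex functions was obtained by Powell [10] for the BFGS algorithm, and by Byrd, Nocedal and Yuan [2] for the restricted Broyden class with DFP excluded.

Liu, Wang, Wen, Yuan and Zhang [8] recently showed that the exclusion is necessary. For any Wolfe constants and any $\beta<1$, they construct a uniformly convex function with $\beta$-Hölder Hessian, and a sequence of strong Wolfe steps along which DFP fails. They also prove convergence in the plane when the Hessian is locally Lipschitz. Their nonconvergence theorem lets the example choose the step factors, whereas a practical line search takes the unit step whenever it is acceptable.

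Several sufficient conditions for convergence with inexact searches are known. Lenard [7] restricted the line search errors, and Yuan [18] imposed conditions on the iterates. Pu [12,13] proved global convergence for uniformly convex functions under modified Wolfe conditions. Pu and Tian [14] used a tolerance that decreases like $1/\alpha_k$, with a constant $\theta_0<1/2$. For Lipschitz Hessians they derived superlinear convergence of a revised DFP algorithm, and of DFP itself provided that its iterates converge [14, Theorem 5.2].

The speed of DFP is a separate difficulty. Let $\kappa$ measure the mismatch between the initial matrix and the Hessian. Powell [11] observed that DFP with unit steps may need of order $\kappa$ iterations on a quadratic. The local superlinear bounds of Rodomanov and Nesterov [16] start after $O(n\kappa\ln\kappa)$ iterations for DFP, against $O(n\ln\kappa)$ for BFGS. Explicit global bounds with inexact line search are available for BFGS [6,15].

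In [14] the factor $1/\alpha_k$ and the number $1/2$ enter through a trace estimate. In this paper we ask whether they belong to the proof or to the algorithm, and what the best tolerance is.

Given $x_0$ and a positive definite $H_0$, the DFP algorithm sets

$$d_k=-H_kg_k,\qquad s_k=\alpha_kd_k,\qquad x_{k+1}=x_k+s_k,\tag{1}$$

$$H_{k+1}=H_k-\frac{H_ky_ky_k^TH_k}{y_k^TH_ky_k}+\frac{s_ks_k^T}{s_k^Ty_k},\tag{2}$$

where $g_k=\nabla f(x_k)$, $y_k=g_{k+1}-g_k$ and $\alpha_k>0$. It stops if $g_k=0$, and we suppose that this does not happen. Fix $0<\zeta_0<1/2$ and a continuous function $\theta:(0,\infty)\to(0,1)$. A step factor is *acceptable* if

$$f(x_k)-f(x_{k+1})\ge\zeta_0\min\{1,\alpha_k^{-1}\}(-g_k^Ts_k),\tag{3}$$

$$|g_{k+1}^Ts_k|\le\theta(\alpha_k)(-g_k^Ts_k).\tag{4}$$

Condition (3) is that of [14], and the usual Armijo condition implies it. Our answer is expressed by the number

$$\eta=\sup_{\alpha>0}\,(1+\alpha)\theta(\alpha).\tag{5}$$

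*Case 1* ($\eta<1$). For every uniformly convex $C^2$ function, DFP converges R-linearly with factor at most $\eta$. If the unit step is tried first, the rate is R-superlinear. Neither statement needs a modulus of continuity for the Hessian. For Lipschitz Hessians we also give an explicit global bound. On quadratics it yields linear convergence after $O(n\ln\kappa)$ iterations, for fixed $\eta$.

*Case 2* ($\eta>1$). For all $n\ge2$ and $\beta\in(0,1)$, DFP can fail on a uniformly convex function with $\beta$-Hölder Hessian. If $\theta(1)>1/2$, the failing run can have $\alpha_k\equiv1$. It then defeats every line search that first tests the unit step, for example against the Wolfe conditions with the customary constants $10^{-4}$ and $0.9$.

For $\theta(\alpha)=\theta_0\min\{1,\alpha^{-p}\}$ we have $\eta=2\theta_0$ if $p\ge1$, and $\eta=\infty$ if $0\le p<1$. Thus, for the classical algorithm on uniformly convex $C^2$ functions, both the exponent and the constant of Pu and Tian are sharp. We claim no novelty for the mere fact of convergence under their particular tolerance.

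We use the notation

$$\sigma_k=\frac{g_{k+1}^Ts_k}{g_k^Ts_k},\qquad \hat\alpha_k=\frac{\alpha_k}{1-\sigma_k},\qquad \xi_k=\hat\alpha_k-\alpha_k=\frac{\alpha_k\sigma_k}{1-\sigma_k}.\tag{6}$$

Here $\hat\alpha_k$ is the secant estimate of the exact step factor. So $\sigma_k$ is the relative error of the line search and $\xi_k$ is its absolute error.

For uniformly convex $f$, acceptable steps exist whenever $\theta(\alpha)\ge\zeta_0\min\{1,\alpha^{-1}\}$. Indeed, by continuity some step has $\sigma_k=\zeta_0\min\{1,\alpha_k^{-1}\}$, and convexity then gives (3).

As in [14], when one iteration is under discussion we omit $k$ and mark updated quantities by a subscript $*$. Norms are Euclidean.

Section 2 treats a single update, and Section 3 gives an estimate valid for arbitrary step factors. Sections 4 and 5 prove linear and superlinear convergence in Case 1. Section 6 deals with Case 2, and Section 7 discusses what remains.

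## 2. Several results without line search conditions

In this section $G$ and $H$ are positive definite matrices, $g\ne0$ and $d=-Hg$. Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $GH$, and put

$$\Phi=\sum_{i=1}^n\ln\frac{(1+\lambda_i)^2}{4\lambda_i},\qquad T=d^T(G^{-1}+H)^{-1}d,\qquad h=g^THg.\tag{7}$$

The function $\Phi$ is twice the S-divergence [17] of $H$ and $G^{-1}$. It plays the part of the potential of Byrd and Nocedal [1], and its decrease on quadratics is in line with Fletcher's monotonicity of eigenvalues [4]. Its advantage here is that its sensitivity to $G$ is bounded independently of $H$. The idea of following the size of $d_k$ is taken from [14, Section 4].

**Lemma 2.1.** *We have $\Phi\ge0$ and*

$$T\le h\le4e^\Phi T,\qquad (4e^\Phi)^{-1}h\le g^TG^{-1}g\le4e^\Phi h.\tag{8}$$

*If $G$ is replaced by $G'$ with $e^{-\tau}G\preceq G'\preceq e^\tau G$, then $\Phi$ changes by at most $n\tau$ and $\ln T$ by at most $\tau$.*

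**Proof.** Every term of $\Phi$ is nonnegative, so $\lambda_i+2+\lambda_i^{-1}\le4e^\Phi$. The quantities in (8) are invariant under linear changes of variables, so we may take $G=I$ and $H$ diagonal. Then $g^TG^{-1}g$, $h$ and $T$ are sums of the squared components of $g$, with weights $1$, $\lambda_i$ and $\lambda_i^2/(1+\lambda_i)$. This gives (8).

On passing to $G'$, the logarithm of each ordered eigenvalue changes by at most $\tau$. The derivative of the corresponding term of $\Phi$ with respect to $\ln\lambda$ is $(\lambda-1)/(\lambda+1)\in(-1,1)$. Finally, $G'^{-1}+H$ lies between $e^{-\tau}(G^{-1}+H)$ and $e^{\tau}(G^{-1}+H)$. □

Now take one DFP step with any $\alpha>0$ and with $y=Gs$. Define $\Phi_*,T_*,h_*$ from $H_*$ and $g_*=g+y$, using the same $G$. Put

$$\Delta=\Phi-\Phi_*,\qquad V=\frac{y^THy}{s^Ty}.$$

**Lemma 2.2.** *We have $\Delta\ge0$ and*

$$T_*\le e^\Delta(1+\sqrt\Delta)(\xi^2+2\Delta)\,T.\tag{9}$$

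*Moreover, there is a number $t$ with $t^2\le1-e^{-\Delta}$ such that*

$$V=e^\Delta(1+t)^2,\qquad \frac hT=\frac{2\hat\alpha}{1-t},\qquad \hat\alpha\ge\frac1V,\qquad \frac{h_*}{h}=1-\frac{V^{-1}-\xi^2}{\hat\alpha}.\tag{10}$$

**Proof.** Change variables so that $G=I$ and $d$ is a positive multiple of the first coordinate vector. By homogeneity in $g$ we may take $d=(1,0)^T$. For some vector $z$ and some positive definite $S$ of order $n-1$,

$$H=\begin{pmatrix}0&0\\0&S\end{pmatrix}+V\begin{pmatrix}1\\z\end{pmatrix}\begin{pmatrix}1\\z\end{pmatrix}^T,\qquad H_*=\begin{pmatrix}1&0\\0&S\end{pmatrix}.$$

By (6), $\hat\alpha=-g^Td=h$. Solving $Hg=-d$, we obtain

$$\hat\alpha=\frac1V+z^TS^{-1}z,\qquad -g=\begin{pmatrix}\hat\alpha\\-S^{-1}z\end{pmatrix},\qquad -g_*=\begin{pmatrix}\xi\\-S^{-1}z\end{pmatrix},\qquad d_*=\begin{pmatrix}\xi\\-z\end{pmatrix}.$$

Hence $h_*=\xi^2+\hat\alpha-1/V$, and the last two relations in (10) follow.

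Put $q=z^T(I+S)^{-1}z\ge0$. The rank-one formulas give $\det H=V\det S$ and $\det(I+H)=(1+V+Vq)\det(I+S)$, and therefore

$$e^\Delta=\frac{(1+V+Vq)^2}{4V}.$$

They also give

$$T=1-\frac{V}{1+V+Vq},\qquad T_*=\frac{\xi^2}2+q.$$

Define $t\in(-1,1)$ by $T=(1-t)/2$. Then $V=e^\Delta(1+t)^2$ and

$$e^\Delta(1-t^2)=1+Vq\ge1.$$

This proves (10), $\Delta\ge0$ and $t^2\le1-e^{-\Delta}\le\Delta$. It also shows that $Vq/(1+Vq)\le1-e^{-\Delta}\le\Delta$, and that

$$\frac1{1\mp t}=\frac{1\pm t}{1-t^2}\le e^\Delta(1+\sqrt\Delta).$$

Inequality (9) now follows from

$$\frac{T_*}T=\frac{\xi^2}{1-t}+\frac2{1+t}\cdot\frac{Vq}{1+Vq}.\qquad\square$$

## 3. An estimate for uniformly convex objective functions

In Sections 3–5 we assume that $f\in C^2(\mathbb R^n)$ and

$$mI\preceq\nabla^2f(x)\preceq MI\quad\text{for all }x,\qquad 0<m\le M.\tag{11}$$

The minimizer is denoted by $\bar x$. Let

$$G_k=\int_0^1\nabla^2f(x_k+ts_k)\,dt,\qquad \tau_k=\frac{\|G_{k+1}-G_k\|}m.$$

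Then $y_k=G_ks_k$ and $e^{-\tau_k}G_k\preceq G_{k+1}\preceq e^{\tau_k}G_k$. Let $\Phi_k,T_k,h_k,\Delta_k$ be the quantities of Section 2 at step $k$, with $G=G_k$. For $k\ge1$ put

$$\Omega_k=\Phi_0+n\sum_{j<k}\tau_j,\qquad D_k=\frac{\Omega_k}k,\qquad \bar\xi_k=\Big(\frac1k\sum_{j<k}\xi_j^2\Big)^{1/2}.$$

Lemma 2.1 gives $\Phi_{j+1}\le\Phi_j-\Delta_j+n\tau_j$. Summing, we get

$$\Phi_k+\sum_{j<k}\Delta_j\le\Omega_k.\tag{12}$$

**Theorem 3.1.** *Under (11), for arbitrary positive step factors and all $k\ge1$,*

$$\|g_k\|^2\le64\,\frac Mm\Big[e^{3D_k}\big(1+\sqrt{D_k}\big)\big(\bar\xi_k^2+2D_k\big)\Big]^k\|g_0\|^2.\tag{13}$$

**Proof.** By Lemmas 2.1 and 2.2,

$$T_{j+1}\le e^{\tau_j+\Delta_j}\big(1+\sqrt{\Delta_j}\big)(\xi_j^2+2\Delta_j)\,T_j.\tag{14}$$

Multiply these inequalities for $j<k$. The arithmetic–geometric mean inequality, the Cauchy–Schwarz inequality and (12) give

$$T_k\le T_0\exp\Big\{\sum_{j<k}(\tau_j+\Delta_j)\Big\}\Big[\big(1+\sqrt{D_k}\big)\big(\bar\xi_k^2+2D_k\big)\Big]^k.$$

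By (8), $\|g_k\|^2\le16Me^{2\Phi_k}T_k$ and $T_0\le4e^{\Phi_0}\|g_0\|^2/m$. It remains to use

$$2\Phi_k+\sum_{j<k}\Delta_j\le2\Omega_k,\qquad \Phi_0+\sum_{j<k}\tau_j\le\Omega_k.\qquad\square$$

## 4. The linear convergence below the threshold

Here and in Section 5 we assume (11), that all steps satisfy (3) and (4), and that $\eta<1$.

**Lemma 4.1.** *We have $|\xi_k|\le\eta$ for all $k$, and*

$$\sum_{k\ge0}\|s_k\|^2\le\Sigma:=\frac{2(1+\zeta_0^{-1})}m\,\big(f(x_0)-f(\bar x)\big).$$

**Proof.** From $|\sigma|\le\eta/(1+\alpha)$ and (6), we get $|\xi|\le\alpha\eta/(1+\alpha-\eta)\le\eta$.

Since $\theta(\alpha)\le\min\{1,\alpha^{-1}\}$, conditions (3) and (4) imply $|g_*^Ts|\le\zeta_0^{-1}(f(x)-f(x_*))$. By uniform convexity,

$$\frac m2\|s\|^2\le f(x)-f(x_*)+g_*^Ts\le(1+\zeta_0^{-1})\big(f(x)-f(x_*)\big).$$

Summation completes the proof. □

**Theorem 4.1.** *Under the assumptions of this section, $\Omega_k=o(k)$ and*

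$$\limsup_{k\to\infty}\|g_k\|^{1/k}\le\eta.$$

*In particular, $x_k\to\bar x$ R-linearly.*

**Proof.** The iterates lie in a compact convex level set, on which $\nabla^2f$ is uniformly continuous. Since $s_k\to0$, we have $\tau_k\to0$ and hence $D_k\to0$. Apply (13) with $\bar\xi_k\le\eta$, and use $m\|x_k-\bar x\|\le\|g_k\|$. □

**Remark 4.1.** Under (11), the usual Armijo condition alone gives $s_k\to0$, because a step that decreases $f$ has $-g^Ts\ge m\|s\|^2/2$. Hence (13) shows that every Armijo run of DFP which does not converge to $\bar x$ has $\liminf\bar\xi_k\ge1$.

**Theorem 4.2.** *Suppose in addition that $\nabla^2f$ is Lipschitz with constant $L$, and that the eigenvalues of $G_0H_0$ lie in $[\kappa^{-1},\kappa]$. Then*

$$\|g_k\|\le8\sqrt{\frac Mm}\,\Big(\frac{1+\eta}2\Big)^k\|g_0\|\quad\text{for}\quad k\ge\max\Big\{\frac{50\,n\ln\kappa}{(1-\eta)^2},\ \frac{5000\,n^2L^2\Sigma}{m^2(1-\eta)^4}\Big\}.\tag{15}$$

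For $H_0=I/M$ one may take $\kappa=M/m$.

**Proof.** Let $k\ge1$. We have $\Phi_0\le n\ln\kappa$ and $\tau_j\le L(\|s_j\|+\|s_{j+1}\|)/(2m)$. For the stated $k$, Lemma 4.1 gives

$$D_k\le\frac{n\ln\kappa}k+\frac{nL}m\sqrt{\frac{2\Sigma}k}\le\frac{(1-\eta)^2}{25}.$$

Then $e^{3D_k}(1+\sqrt{D_k})\le1+(1-\eta)/2$. So the bracket in (13) is at most

$$\eta^2+\frac{\eta(1-\eta)}2+\frac{3(1-\eta)^2}{25}\le\Big(\frac{1+\eta}2\Big)^2.\qquad\square$$

For a quadratic we have $L=0$, and we may use coordinates in which $m=M=1$. Thus

$$f(x_k)-f(\bar x)\le64\Big(\frac{1+\eta}2\Big)^{2k}\big(f(x_0)-f(\bar x)\big)\quad\text{for}\quad k\ge\frac{50\,n\ln\kappa}{(1-\eta)^2}.\tag{16}$$

## 5. The superlinear convergence below the threshold

We keep the standing assumptions of Section 4, without the Lipschitz condition. Put $r=h/T$ and $r_*=h_*/T_*$. By (8), $1\le r\le4e^\Phi$ and $r_*\ge1$. We shall see that $r$ tends to grow geometrically when it exceeds 2, so this can happen only rarely.

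**Lemma 5.1.** *For each $R>2$ there are $c,C>0$, depending only on $R$ and $\eta$, such that $r>R$ implies*

$$\ln r_*\ge\ln r+c-C\Delta.$$

**Proof.** As $\Delta\to0$, Lemma 2.2 gives $t\to0$ and $V\to1$ uniformly. So for small $\Delta$ we have $\hat\alpha=r(1-t)/2\ge(R+2)/4>1$. By (10),

$$\frac{h_*}h=\xi^2+(1-\xi^2)\Big(1-\frac1{\hat\alpha}\Big)+\frac{1-V^{-1}}{\hat\alpha}\ge\xi^2+(1-\eta^2)\frac{R-2}{R+2}-o(1).$$

On the other hand, (9) gives $T_*/T\le\xi^2+o(1)$. Hence there are $c,\Delta'>0$ such that $r_*\ge e^cr$ whenever $\Delta\le\Delta'$.

For arbitrary $\Delta$, (9) gives $T_*/T\le2e^{4\Delta}$. If $\hat\alpha V\ge2$, then $h_*/h\ge1/2$, and so $r_*\ge re^{-4\Delta}/4$. If $\hat\alpha V<2$, then

$$r<\frac4{V(1-t)}\le\frac4{1+t}\le8e^\Delta\le8e^\Delta r_*.$$

In both cases $\ln r_*\ge\ln r-\ln8-4\Delta$. The lemma follows with $C=4+(c+\ln8)/\Delta'$. □

**Lemma 5.2.** *For each $\varepsilon>0$ there is a constant $C_\varepsilon$ such that, for all $k\ge1$,*

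$$\#\{j<k:|\hat\alpha_j-1|>\varepsilon\}\le C_\varepsilon(1+\Omega_k).$$

**Proof.** Let $R=2+\varepsilon$, $r_j=h_j/T_j$ and $E_j=\ln\max\{r_j/R,1\}$. If $r_j\le R$, then $E_{j+1}\ge0=E_j$. If $r_j>R$, Lemmas 5.1 and 2.1 give

$$E_{j+1}\ge E_j+c-C\Delta_j-\tau_j.$$

Also $E_k\le\ln2+\Phi_k$. Summing and using (12), we see that $r_j>R$ for only $O(1+\Omega_k)$ indices $j<k$.

By (10), $1/V\le\hat\alpha=r(1-t)/2$. So there is $\Delta''>0$ such that $r_j\le R$ and $\Delta_j\le\Delta''$ together imply $|\hat\alpha_j-1|\le\varepsilon$. By (12), at most $\Omega_k/\Delta''$ indices $j<k$ have $\Delta_j>\Delta''$. □

**Theorem 5.1.** *Assume (11), (3), (4) and $\eta<1$, and suppose that $\alpha_k=1$ whenever this value is acceptable. Then $\|g_k\|^{1/k}\to0$. If, moreover, $\nabla^2f$ is Hölder continuous at $\bar x$, then $\alpha_k=1$ for all large $k$ and*

$$\|g_{k+1}\|/\|g_k\|\to0.$$

**Proof.** We have $\|d_k\|\le4e^{\Phi_k}\|g_k\|/m$, which tends to zero by (12) and Theorem 4.1. Thus $G_k$ and the Hessians on the segment $[x_k,x_k+d_k]$ tend to $\nabla^2f(\bar x)$. Put $N_k=d_k^TG_kd_k$. Then $-g_k^Td_k=\hat\alpha_kN_k$, and

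$$-\nabla f(x_k+d_k)^Td_k=(\hat\alpha_k-1+o(1))N_k,$$

$$f(x_k)-f(x_k+d_k)=(\hat\alpha_k-\tfrac12+o(1))N_k.$$

Recall that $\theta(1)>0$ and $\zeta_0<1/2$. If $\varepsilon$ is small, $k$ is large and $|\hat\alpha_k-1|\le\varepsilon$, the unit step is therefore acceptable, and $|\xi_k|\le\varepsilon$. By Lemma 5.2 the remaining indices have density zero, and for them $|\xi_k|\le1$. Hence $\bar\xi_k\to0$, and (13) proves the first statement.

Under the Hölder condition, R-linear convergence gives $\sum\tau_k<\infty$, so $\Omega_k$ is bounded. Lemma 5.2 then gives $\hat\alpha_k\to1$. Consequently $\alpha_k=1$ for large $k$ and $\xi_k\to0$. By (12), $\Delta_k\to0$ and $\Phi_k$ is bounded. Now (14) gives $T_{k+1}/T_k\to0$, while (8) shows that $T_k/\|g_k\|^2$ stays between two positive constants. □

## 6. The failure of the algorithm above the threshold

In this section we assume $\eta>1$. Fix $a>0$ with $\theta(a)>1/(1+a)$, and take $a=1$ if $\theta(1)>1/2$. Fix also $0<\beta<\mu<1$.

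We construct points and gradients in the plane, and then a function that realizes them. The spiral with a perturbed gradient at every second point, its separation estimate and its realization by disjoint bumps follow Liu et al. [8]. They steer the run by adjusting the steps. Our step factors are prescribed in advance, near the curve $\sigma=1/(1+\alpha)$, so we steer with a second component of the gradient perturbation.

Let $(u_{k-1},v_{k-1})$ be a positively oriented orthonormal frame, and let $w_{k-1}=v_{k-1}-b_{k-1}u_{k-1}$ for a scalar $b_{k-1}$. We keep the data in the form

$$H_k=c_{k-1}^{-1}u_{k-1}u_{k-1}^T+\epsilon_k^2w_{k-1}w_{k-1}^T,\qquad d_k=\rho_k\epsilon_k(p_ku_{k-1}+\epsilon_kv_{k-1}),\tag{17}$$

with $c_{k-1},\epsilon_k,\rho_k,p_k>0$. The next frame is determined by $s_k=\ell_ku_k$, $\ell_k=\|s_k\|$. The numbers $c_k,b_k$ are determined by

$$y_k=c_k\ell_k(u_k+b_kv_k).$$

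The frame turns through an angle $\omega_k\in(0,\pi/2)$, and

$$\tan\omega_k=\epsilon_k/p_k,\qquad \ell_k=\alpha_k\rho_k\epsilon_k\sqrt{p_k^2+\epsilon_k^2}.\tag{18}$$

Define

$$F_\alpha(p,c',c)=\frac{c'p+1/p}c-\alpha p.$$

**Lemma 6.1.** *Let (17) hold. Suppose that $p_k,\alpha_k,c_{k-1},c_k$ lie in a fixed compact subset of $(0,\infty)$, that $|b_{k-1}|,|b_k|\le1$, and that $\epsilon=\epsilon_k$ is sufficiently small. Put $\delta=\epsilon(\epsilon+|b_{k-1}|+|b_k|)$. Then (17) holds at $k+1$, and*

$$-g_k^Tu_k=\rho_k\epsilon\big(c_{k-1}p_k+1/p_k+O(\delta)\big),\qquad -g_k^Tv_k=\rho_k(1+O(\delta)),\tag{19}$$

$$\epsilon_{k+1}=\epsilon\big(1+b_k\epsilon/p_k+O(\epsilon^2)\big),\tag{20}$$

$$\rho_{k+1}=\rho_k(1+O(\delta)),\qquad p_{k+1}=F_{\alpha_k}(p_k,c_{k-1},c_k)+O(\delta).\tag{21}$$

*The constants depend only on the compact set.*

**Proof.** Given the form of $H_k$, the formula for $d_k=-H_kg_k$ in (17) is equivalent to

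$$-g_k^Tw_{k-1}=\rho_k,\qquad -g_k^Tu_{k-1}=c_{k-1}\rho_k\epsilon_k(p_k+b_{k-1}\epsilon_k).\tag{22}$$

Thus $-g_k^Tv_{k-1}=\rho_k(1+O(\delta))$. Rotating the frame through $\omega_k$ gives (19).

The first two terms of (2) form a positive semidefinite matrix whose kernel is spanned by $y_k$. Since $w_k^Ty_k=0$, this matrix equals $\epsilon_{k+1}^2w_kw_k^T$ for some $\epsilon_{k+1}>0$. The last term of (2) is $c_k^{-1}u_ku_k^T$. So $H_{k+1}$ has the required form.

We have $\det H_k=\epsilon_k^2/c_{k-1}$ and $\det H_{k+1}=\det H_k\cdot s_k^Ty_k/y_k^TH_ky_k$. These give

$$\epsilon_{k+1}^{-2}=\epsilon^{-2}(\cos\omega_k-b_k\sin\omega_k)^2+c_{k-1}\big(w_{k-1}^T(u_k+b_kv_k)\big)^2.$$

The last term is $O(1)$, and (20) follows.

Finally, define $\rho_{k+1}$ and $p_{k+1}$ by (22) at $k+1$. Since

$$g_{k+1}^Tw_k=g_k^Tw_k,\qquad g_{k+1}^Tu_k=g_k^Tu_k+c_k\ell_k,$$

relations (18)–(20) give (21). The number $p_{k+1}$ is positive as soon as $F_{\alpha_k}(p_k,c_{k-1},c_k)$ is bounded below by a positive constant. This proviso is needed only for the sign of $p_{k+1}$ in (17), and it holds in every application below. □

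Next we choose a cycle of length two for the limiting recurrence. For $\nu\ge1$ near 1, put

$$P_0=\frac\nu{\sqrt a},\quad P_1=\frac1{\nu\sqrt a},\quad a_0=1+\frac{a-1}{\nu^2},\quad a_1=1+(a-1)\nu^2,\quad \Lambda=\frac{a_0P_0}{a_1P_1}.$$

Then $F_{a_0}(P_0,1,1)=P_1$ and $F_{a_1}(P_1,1,1)=P_0$. Note that $a_0=a_1=1$ when $a=1$. Set

$$\bar\sigma_i=1-\frac{a_iP_i}{P_i+1/P_i}\quad(i=0,1),$$

$$\Psi(\chi',\chi)=F_{a_1}\big(F_{a_0}(P_0,1+\chi',1+\chi),\,1+\chi,\,1-\Lambda\chi\big).$$

Thus $\Psi(0,0)=P_0$. Let $A'$ and $A$ be the partial derivatives of $\Psi$ with respect to $\chi'$ and $\chi$ at the origin.

At $\nu=1$ we have $\Lambda=1$, $a_i=a$ and $\bar\sigma_i=1/(1+a)$. The three partial derivatives of $F_a$ at $(a^{-1/2},1,1)$ are $1-2a$, $a^{-1/2}$ and $-(1+a)a^{-1/2}$. Hence, at $\nu=1$,

$$A'=\frac{1-2a}{\sqrt a},\qquad A=\frac{2a^2+2a+1}{\sqrt a}>|A'|.$$

By continuity we can fix $\nu>1$ and $\Gamma>\Lambda$ such that

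$$a_i>0,\qquad 0<\bar\sigma_i<\theta(a_i)\quad(i=0,1),\qquad \Gamma|A'|<A.\tag{23}$$

Since $a_0P_0^2-a_1P_1^2=(\nu^2-\nu^{-2})/a>0$, we also have

$$\gamma:=\frac\Lambda{P_1}-\frac1{P_0}>0.$$

From now on $\alpha_k=a_0$ for even $k$ and $\alpha_k=a_1$ for odd $k$. Call an even index $k$ *regular* if (17) holds and

$$g_k=x_k,\qquad p_k=P_0,\qquad |b_{k-1}|\le1,\qquad |c_{k-1}-1|\le\Gamma\epsilon_k^\mu.$$

**Lemma 6.2.** *Let $k$ be regular and let $\epsilon=\epsilon_k$ be sufficiently small. There is a number $\chi$ with $|\chi|\le\epsilon^\mu$ such that the choice*

$$g_{k+1}=x_{k+1}+z_{k+1},\qquad z_{k+1}=\ell_k(\chi u_k+\epsilon^\mu v_k),\qquad g_{k+2}=x_{k+2}$$

*makes $k+2$ regular. Moreover, uniformly as $\epsilon\to0$,*

$$p_{k+1}=P_1+o(1),\qquad \epsilon_{k+2}=\epsilon-(\gamma+o(1))\epsilon^{2+\mu}.\tag{24}$$

**Proof.** All estimates below are uniform for $|\chi|\le\epsilon^\mu$. From $y_k=s_k+z_{k+1}$ we get

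$$c_k=1+\chi,\qquad b_k=\epsilon^\mu(1+o(1)).$$

Lemma 6.1 and (18) give $p_{k+1}=P_1+o(1)$, $\ell_k/\ell_{k+1}=\Lambda+o(1)$ and $\omega_{k+1}=O(\epsilon)$. Since $y_{k+1}=s_{k+1}-z_{k+1}$, it follows that

$$c_{k+1}=1-\Lambda\chi+o(\epsilon^\mu),\qquad b_{k+1}=-\Lambda\epsilon^\mu+o(\epsilon^\mu).\tag{25}$$

Apply (20) twice. Because $\epsilon=o(\epsilon^\mu)$,

$$\frac{\epsilon_{k+2}}\epsilon=1+\epsilon^{1+\mu}\Big(\frac1{P_0}-\frac\Lambda{P_1}+o(1)\Big).$$

This proves (24). As $\Lambda<\Gamma$, (25) gives $|c_{k+1}-1|\le\Gamma\epsilon_{k+2}^\mu$ and $|b_{k+1}|\le1$.

Applying (21) twice, we obtain

$$p_{k+2}=\Psi(c_{k-1}-1,\chi)+o(\epsilon^\mu)=P_0+A'(c_{k-1}-1)+A\chi+o(\epsilon^\mu).$$

By (23), $p_{k+2}-P_0$ is positive at $\chi=\epsilon^\mu$ and negative at $\chi=-\epsilon^\mu$. It is continuous in $\chi$, so it vanishes at some point between them. □

Start from

$$H_0=\operatorname{diag}(1,\epsilon_0^2),\qquad x_0=g_0=-(\epsilon_0P_0,\,1)^T.\tag{26}$$

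The index 0 is regular, with the standard frame, $b_{-1}=0$ and $c_{-1}=\rho_0=1$. For small $\epsilon_0$, Lemma 6.2 produces an infinite sequence satisfying (1) and (2).

By (24), $\epsilon_{2j}$ decreases to zero, and by (20), $\epsilon_{k+1}/\epsilon_k=1+O(\epsilon_k)$. For even $k$, (24) also gives

$$\epsilon_k^{1-\mu}-\epsilon_{k+2}^{1-\mu}\ge\tfrac12(1-\mu)\gamma\,\epsilon_k^2.$$

Therefore

$$\sum_{k\ge0}\epsilon_k^2=O(\epsilon_0^{1-\mu}).\tag{27}$$

**Lemma 6.3.** *There is $K>0$ such that, for all sufficiently small $\epsilon_0$, the following statements hold.*

(i) *For all $k$, $0<\sigma_k<\theta(\alpha_k)$ and $\frac12\|x_k\|^2-\frac12\|x_{k+1}\|^2\ge\frac12(-g_k^Ts_k)$.*

(ii) *We have $1/2\le\rho_k\le2$, and $\|g_k\|$ tends to a positive limit.*

(iii) *For $k\ne l$, $\|x_k-x_l\|\ge K\max\{\epsilon_k,\epsilon_l\}$.*

**Proof.** Here $o(1)$ refers to $\epsilon_0\to0$, uniformly in $k$. The symbol $\asymp$ denotes two-sided bounds with positive constants independent of $k$ and $\epsilon_0$.

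Let $i\in\{0,1\}$ be the parity of $k$. Since $\|g_k-x_k\|=o(\rho_k\epsilon_k)$, (19) shows that both $-g_k^Tu_k$ and $-x_k^Tu_k$ equal $\rho_k\epsilon_k(P_i+1/P_i+o(1))$. Also

$$-x_k^Tv_k=\rho_k(1+o(1)),\qquad \ell_k=\rho_k\epsilon_k(a_iP_i+o(1)).$$

Consequently $\sigma_k=1-c_k\ell_k/(-g_k^Tu_k)=\bar\sigma_i+o(1)$, and

$$\tfrac12\|x_k\|^2-\tfrac12\|x_{k+1}\|^2=-x_k^Ts_k-\tfrac12\ell_k^2=\Big(\frac{1+\bar\sigma_i}2+o(1)\Big)(-g_k^Ts_k).$$

Together with (23), this proves (i).

The same relations give $\|x_k\|=\rho_k(1+o(1))$ and $\ln\|x_k\|-\ln\|x_{k+1}\|\asymp\epsilon_k^2$. By (27), $\|x_k\|$ is decreasing and equals $1+o(1)$. Since $g_k-x_k\to0$ as $k\to\infty$, (ii) follows.

We have $\det(x_k,x_{k+1})=\ell_k(-x_k^Tv_k)$, so the polar angle increases at step $k$ by an amount $\asymp\epsilon_k$. Let $k<l$. Then $\epsilon_l\le2\epsilon_k$, so it suffices to bound $\|x_k-x_l\|$ below by a fixed multiple of $\epsilon_k$.

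If the angle accumulated from $k$ to $l$ is at most 1, the distance is at least a fixed multiple of that angle, and the bound follows. Otherwise, let $l'\le l$ be the first index at which the accumulated angle exceeds 1. Then $\sum_{k\le j<l'}\epsilon_j\asymp1$. Since $\ln(\epsilon_{j+1}/\epsilon_j)=O(\epsilon_j)$, we have $\epsilon_j\asymp\epsilon_k$ in this range. Thus

$$\|x_k-x_l\|\ge\|x_k\|-\|x_{l'}\|\asymp\sum_{k\le j<l'}\epsilon_j^2\asymp\epsilon_k.\qquad\square$$

**Theorem 6.1.** *Let $\eta>1$, $n\ge2$ and $\beta,\varepsilon\in(0,1)$. There is $f\in C^2(\mathbb R^n)$, with $\beta$-Hölder Hessian and $\|\nabla^2f(x)-I\|\le\varepsilon$ for all $x$, and there is a DFP run on $f$, such that $\|g_k\|$ tends to a positive limit and, for all $k$,*

$$f(x_k)-f(x_{k+1})\ge\tfrac12(-g_k^Ts_k),\qquad 0<\sigma_k<\theta(\alpha_k).\tag{28}$$

*In particular, every step is acceptable. If $\theta(1)>1/2$, the run can be chosen with $\alpha_k=1$ for all $k$.*

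**Proof.** Let $n=2$. Take a smooth function $\psi$, supported in the unit ball and equal to 1 near the origin. Put

$$f(x)=\tfrac12\|x\|^2+\sum_{k\text{ odd}}\psi_k(x),\qquad \psi_k(x)=\psi\Big(\frac{3(x-x_k)}{K\epsilon_k}\Big)\,z_k^T(x-x_k).$$

By Lemma 6.3(iii) the supports are disjoint, and the support of $\psi_k$ contains no iterate other than $x_k$.

Since $\|z_k\|=O(\epsilon_k^{1+\mu})$, the derivatives of $\psi_k$ of order $j\le3$ are $O(\epsilon_k^{2+\mu-j})$. The series therefore converges uniformly together with its first two derivatives. So $f\in C^2$ and $\|\nabla^2f-I\|=O(\epsilon_0^\mu)$, which is at most $\varepsilon$ for small $\epsilon_0$.

The bounds for $j=2,3$ show that the $\beta$-Hölder seminorm of $\nabla^2\psi_k$ is $O(\epsilon_k^{\mu-\beta})$. At any two points, at most two terms of the series contribute. Hence $\nabla^2f$ is $\beta$-Hölder.

Finally, $f(x_k)=\frac12\|x_k\|^2$ and $\nabla f(x_k)=g_k$. Our sequence is thus a DFP run on $f$, and Lemma 6.3 gives the conclusions. If $\theta(1)>1/2$, then $a=1$, and so $a_0=a_1=1$.

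For $n>2$, add half the squared norm of the remaining variables, start them at zero, and extend $H_0$ by an identity block. □

**Remark 6.1.** By convexity and $\sigma_k>0$, the run satisfies $-s_k^T\nabla f(x_k+\lambda s_k)>0$ for $0<\lambda\le1$, which is the additional requirement in Case 2 of [14]. A linear change of variables makes $H_0=I$. It preserves (28), uniform convexity and Hölder continuity, though not the closeness of the Hessian to $I$.

The value $1/2$ also governs the speed on quadratics. The next statement is essentially Powell's example [11]. We check that its steps are acceptable, for comparison with (16).

**Theorem 6.2.** *Let $\theta(1)>1/2$. There is $\delta_0>0$ such that the following holds for all large $\kappa$. For $f(x)=\frac12\|x\|^2$ on $\mathbb R^2$, $H_0=\operatorname{diag}(1,1/\kappa)$ and $x_0=-(\kappa^{-1/2},1)^T$, the DFP run with unit steps satisfies (3), (4) and $f(x_k)\ge f(x_0)/2$ for all $k\le\delta_0\kappa$.*

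**Proof.** Here $b_k=0$, $c_k=1$, $p_0=\rho_0=1$ and $\epsilon_0^2=1/\kappa$. As long as $p_k$ and $\epsilon_k/\epsilon_0$ stay in $[1/2,2]$, Lemma 6.1 gives $p_{k+1}=1/p_k+O(1/\kappa)$. It also shows that $\epsilon_k$ and $\rho_k$ change by factors $1+O(1/\kappa)$.

By induction, for small $\delta_0$ the numbers $\ln p_k$, $\ln(\epsilon_k/\epsilon_0)$ and $\ln\rho_k$ are $O(\delta_0)$ when $k\le\delta_0\kappa$. By (18) and (19), both $\sigma_k$ and $f(x_k)$ then equal $\frac12+O(\delta_0+1/\kappa)$. For a quadratic,

$$f(x_k)-f(x_{k+1})=\tfrac12(1+\sigma_k)(-g_k^Ts_k).$$

The assertions follow for small $\delta_0$ and large $\kappa$. □

## 7. Discussion

The Wolfe conditions bound the relative error $\sigma_k$ of the step factor. Inequality (9) shows that DFP responds to the absolute error $\xi_k$, whose critical size is one. The equation $\xi=1$ reads $\sigma=1/(1+\alpha)$. Its decay for large $\alpha$ and its value at $\alpha=1$ account for the two features of the condition of Pu and Tian.

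For $\theta(\alpha)=\theta_0\min\{1,1/\alpha\}$, with the unit step tried first, the results are as follows.

| | $\theta_0<1/2$ | $\theta_0>1/2$ |
|---|---|---|
| Uniformly convex $C^2$ functions, $n\ge2$ | R-superlinear convergence | failure is possible with $\alpha_k\equiv1$ |
| Iterations to halve $f-f(\bar x)$ on a planar quadratic, for large $\kappa$ | $O(\ln\kappa)$ | can be at least $\delta_0\kappa$ |

We have not decided the case $\eta=1$, which includes $\theta_0=1/2$. Theorem 6.1 makes no claim for Lipschitz Hessians, and in the plane its nonconvergence under the standard Wolfe conditions cannot extend to them, by [8, Theorem 2]. All our results concern the classical direction $-H_kg_k$, rather than the revised direction of [14].
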